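# Sharp Regret and a Free-Privacy Threshold in Stochastic Decision-Theoretic Online Learning under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Mehta (2024) asked for the optimal gap-dependent regret of stochastic decision-theoretic online learning with $K$ actions under $\varepsilon$-differential privacy. For gap $\Delta$, Wu and Wang (2025) proved $O(\frac{\log K}{\Delta}+\frac{\log^2K}{\varepsilon})$. Cesari and Colomboni (2026) then reached the optimal order with the bound $1000(\frac{\log K}{\Delta}+\frac{\log K}{\varepsilon})$. We go from the order of the regret to its leading term, with two results.

First, when $\varepsilon$ exceeds an explicit threshold, about $28\Delta$ for small gaps, the minimax regret is $\frac{\Delta}{\psi(\Delta)}\log K+\tilde O_{\Delta,\varepsilon}(\sqrt{\log K})$, where $\psi(\Delta)=2\Delta^2+O(\Delta^4)$ is explicit. The same formula holds without privacy, so in this range privacy adds nothing to the leading term. The algorithm knows neither the gap nor the horizon.

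Second, we prove the bound $2e(\frac{\log K}{\Delta}+\frac{\log K}{\varepsilon})$ for all parameter values, and show that no algorithm achieves a constant below $e$. The lower bound also shows that privacy stops being free below about $2e\Delta$.

## 1 Introduction

Differential privacy (DP; Dwork and Roth, 2014) limits how much one record can influence the output of an algorithm. In online learning a record is the loss vector of one round, and the output is the whole sequence of actions.

We study the stochastic version of decision-theoretic online learning (Freund and Schapire, 1997) under pure DP. The learner repeatedly chooses one of $K$ actions and then sees the random losses of all of them. The best action beats every other by at least $\Delta$ in expectation.

Hu et al. (2021) proved the lower bound $\Omega(\frac{\log K}{\Delta}+\frac{\log K}{\varepsilon})$, and an upper bound with an extra $\log T$ in the second term. Wu and Wang (2025) replaced this factor by $\log K$, and Cesari and Colomboni (2026) removed it. These results leave open how much privacy actually costs. They bound the difference between the private and non-private minimax regrets by $O(\log K)$, which is as large as the regret itself.

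We show that this difference has two regimes. For $\varepsilon$ above an explicit threshold, of order $\Delta$ for small gaps, it is $\tilde O(\sqrt{\log K})$, and we determine the leading term of the regret exactly. The new algorithmic ingredient is a private test that detects when the best action emerges, followed by one selection that uses all the data seen so far.

For small gaps and $\varepsilon$ below about $2e\Delta$, the difference is $\Omega(\log K)$. We prove this with a lower bound that charges the learner jointly for all the improvements it makes over time. When privacy dominates, this bound is within a factor of two of our upper bound. We do not close that factor.

**Table 1.** Earlier and new results. CC is Cesari and Colomboni (2026), WW is Wu and Wang (2025), and MG is Mourtada and Gaïffas (2019). The function $\psi$ and the number $\theta_\Delta\approx4\Delta$ are defined in Section 3.1.

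| Quantity | Earlier lower | Earlier upper | This work |
|---|---|---|---|
| Coefficient of $\log K$, for $\varepsilon\ge7\theta_\Delta$ | $\frac1{256\Delta}$ if $\Delta<\frac14$ (MG) | $\frac{930}{\Delta}$ (CC) | exactly $\frac{\Delta}{\psi(\Delta)}\approx\frac1{2\Delta}$ |
| Extra regret due to privacy, for $\varepsilon\ge7\theta_\Delta$ | $0$ | $O(\log K)$ (CC) | $\tilde O(\sqrt{\log K})$ |
| Coefficient of $\frac{\log K}\varepsilon$, for $\varepsilon\ll\Delta\ll1$ | $1$ (WW) | $32$ (CC) | between $e$ and $2e$ |

**Table 2.** The two specifications of Algorithm 1.

| | Epoch ratio $\rho$ | Window depth $d$ | Rate $\eta$ | Margin test $C$ |
|---|---|---|---|---|
| Theorem 2 | $2$ | $2$ | $\varepsilon/7$ | $1$ (on) |
| Theorem 4 | $e$ | $1$ | $\varepsilon/2$ | $0$ (off) |

**Organization.** Section 2 gives the setting and earlier work. Section 3 determines the leading term above the threshold, and Section 4 treats the privacy-dominated regime. The appendices contain the full proofs.

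Logarithms are natural. Throughout,
$$L=\log K,\qquad b=\sqrt L\,\log(2+L),\qquad \mathrm{sm}_\eta(v)_j=\frac{e^{-\eta v_j}}{\sum_ie^{-\eta v_i}},$$
and $\mathrm{Lap}(a)$ is the Laplace distribution with scale $a$.

> **Algorithm 1: Shifted-Softmax$(\rho,d,\eta,C)$**
>
> Draw $U\sim\mathrm{Unif}[0,1)$ and $\nu_0\sim\mathrm{Lap}(4/\eta)$. Set $\sigma=\infty$ and $\beta=\rho^{-1}+\dots+\rho^{-d}$.
>
> For epochs $r=0,1,2,\dots$:
>
> 1. Set $x_r=\rho^{r+U}$ and $n_r=(\lfloor\beta x_r\rfloor-d+1)_+$.
> 2. Draw $J_r\sim\mathrm{sm}_\eta(v)$, where $v$ is the sum of the last $n_r$ resampled vectors (the *window*).
> 3. In each of the next $\lfloor x_r\rfloor$ rounds $t$:
>    - Play $J^*$ if $\sigma<t\le3\sigma$. Otherwise play $J_r$.
>    - Observe $\ell^{(t)}$ and resample $X_{t,j}\sim\mathrm{Bernoulli}(\ell^{(t)}_j)$ independently over $j$.
>    - Set $G_t=X_1+\dots+X_t$, $\;p_t=\mathrm{sm}_\eta(G_t)$ and $M_{t,j}=\frac1\eta\log\frac{p_{t,j}}{1-p_{t,j}}$.
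>    - If $C=1$ and $\sigma=\infty$, draw $\nu_t\sim\mathrm{Lap}(8/\eta)$ and test whether $\max_jM_{t,j}+\nu_t\ge2b+\nu_0$. If so, set $\sigma=t$ and draw $J^*\sim p_t$.

## 2 Preliminaries

### 2.1 Problem setting

There are $K\ge2$ actions with unknown loss distributions $\mathcal P_1,\dots,\mathcal P_K$ on $[0,1]$. In round $t$ the learner plays $I_t\in[K]$ and then observes a fresh vector $\ell^{(t)}\sim\mathcal P_1\times\dots\times\mathcal P_K$. For the analysis, label the means so that $\mu_1<\mu_2\le\dots\le\mu_K$. Put $\Delta_j=\mu_j-\mu_1$ and $\Delta_{\min}=\Delta_2$. The pseudoregret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E[\Delta_{I_t}].$$

**Definition 1.** An online algorithm is $\varepsilon$-DP if, for every $t$, replacing one loss vector in any input sequence changes the probability of any event about $(I_1,\dots,I_t)$ by a factor of at most $e^\varepsilon$.

The minimax regret is
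$$R_\varepsilon(K,\Delta)=\sup_T\ \inf_{\varepsilon\text{-DP algorithms}}\ \sup_{\text{instances with }\Delta_{\min}\ge\Delta}\mathrm{Reg}_T .$$
We write $R_\infty(K,\Delta)$ when there is no privacy constraint.

### 2.2 Best existing results

The main theorem of Wu and Wang (2025) gives $\mathrm{Reg}_T=O(L/\Delta_{\min}+L^2/\varepsilon)$. The strongest later bound we know is the following.

**Theorem 1 (Best existing result; Cesari and Colomboni, 2026).** There is an $\varepsilon$-DP algorithm with
$$\mathrm{Reg}_T\le1+\frac{800L}{\Delta_{\min}}+\frac{16L}{\min\{\varepsilon/2,1/8\}}\le1000\Big(\frac L{\Delta_{\min}}+\frac L\varepsilon\Big).$$

Its authors did not optimize the constants. Their theorem also allows dependence between actions, which we discuss in Remark 2.

We use four standard facts.

- *Hoeffding's lemma.* If $Y$ lies in an interval of length $w$, then $\mathbb Ee^{\theta(Y-\mathbb EY)}\le e^{\theta^2w^2/8}$.
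- *McDiarmid's inequality.* If changing one of $n$ independent arguments changes $F$ by at most $c$, then $\mathbb P[F-\mathbb EF\ge x]\le e^{-2x^2/(nc^2)}$ for $x>0$.
- *Exponential mechanism* (McSherry and Talwar, 2007). A draw from $\mathrm{sm}_\eta(v)$ is $2\eta$-DP if each $v_j$ has sensitivity $1$.
- *AboveThreshold* (Dwork and Roth, 2014, Theorem 3.23). Given queries of sensitivity $2$, add $\mathrm{Lap}(4/\eta)$ noise to a threshold and independent $\mathrm{Lap}(8/\eta)$ noise to each query. The index of the first noisy query that reaches the noisy threshold is $\eta$-DP.

### 2.3 Related work

Without privacy, Kotłowski (2018) proved that follow-the-leader on binarized losses is minimax for independent actions. Mourtada and Gaïffas (2019) gave explicit bounds of order $L/\Delta$. For private bandits, Azize and Basu (2022) identified high- and low-privacy regimes, and Azize et al. (2025) found the optimal coefficient of $\log T$. With full information the regret is bounded in $T$, so we study the coefficient of $\log K$.

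Several of our ingredients have precedents.

- Bernoulli resampling was brought to the private problem by Wu and Wang (2025).
- Cesari and Colomboni (2026) randomized the sample size to turn epoch regret into a sum of softmax errors, and bounded that sum with a potential. Lemmas 2(ii) and 3 refine their argument.
- Randomly shifted geometric grids, and the constant $e$, are classical in online bidding (Chrobak et al., 2008).
- Private margin tests appear in Thakurta and Smith (2013) and Chaudhuri et al. (2014), under approximate DP.
- Lemma 5 is a version of a lemma of Karwa and Vadhan (2018).

## 3 Main Result: The Exact Leading Term

### 3.1 A sharp $T$-independent bound

**New algorithm with a margin test.** On a fixed schedule of geometric epochs, the best action may become identifiable just after an update. The learner then waits a constant fraction of the elapsed time before using it. More frequent updates shorten the wait but consume more privacy budget.

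Algorithm 1 keeps coarse epochs and privately monitors the margins $M_{t,j}$. The first time a margin is large, it makes one extra selection from all past data. It plays that action until the ordinary epochs have caught up.

**The optimal coefficient.** For $\theta>0$ define
$$\Lambda(\theta)=\max_{0\le q\le1}\big\{\theta q+\log(1-q+qe^{-\theta})\big\}=\frac\theta2\coth\frac\theta2-1+\log\frac{\sinh(\theta/2)}{\theta/2}.$$
For $\Delta\in(0,1)$, let $\theta_\Delta$ be the unique solution of $\Lambda'(\theta)=\Delta$, and put
$$\psi(\Delta)=\theta_\Delta\Delta-\Lambda(\theta_\Delta).$$
This is the least Kullback–Leibler divergence between Bernoulli laws whose means differ by $\Delta$, known from the sharp form of Pinsker's inequality (Fedotov et al., 2003). Appendix A shows that $\theta_\Delta=4\Delta+O(\Delta^3)$, that $\psi(\Delta)=2\Delta^2+O(\Delta^4)$, and that
$$\Lambda(\theta)\le\theta^2/8,\qquad 2\Delta^2\le\psi(\Delta)\le\theta_\Delta\Delta/2.\tag{1}$$

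**Theorem 2 (Main result).** Algorithm 1 with $(\rho,d,\eta,C)=(2,2,\varepsilon/7,1)$ is $\varepsilon$-DP. For every $\Delta\in(0,1)$, all $K$ and $T$, and every instance with $\Delta_{\min}\ge\Delta$:

(a) $\displaystyle \mathrm{Reg}_T\le\frac{9\log K}{\Delta}+\frac{28\log K}\varepsilon$.

(b) $\displaystyle \mathrm{Reg}_T\le\max\Big\{\frac1{2\Delta},\frac{14}\varepsilon\Big\}\log K+O(b)$.

(c) If $\varepsilon\ge7\theta_\Delta$, then $\displaystyle \mathrm{Reg}_T\le\frac{\Delta}{\psi(\Delta)}\log K+O(b)$.

Here $b=\tilde O(\sqrt{\log K})$, and the implied constants depend only on $\Delta$ and $\varepsilon$.

Even a non-private learner that knows $\Delta$ and $T$ cannot improve the coefficient in (c). Appendix F proves this, which gives the following.

**Corollary 1 (Privacy is free above the threshold).** Fix $\Delta\in(0,1)$ and $\varepsilon\ge7\theta_\Delta$. As $K\to\infty$, both $R_\varepsilon(K,\Delta)$ and $R_\infty(K,\Delta)$ equal
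$$\frac{\Delta}{\psi(\Delta)}\log K+O\big(\sqrt{\log K}\,\log\log K\big).$$

**Remark 1.** The algorithm takes only $K$ and $\varepsilon$ as inputs. It is therefore asymptotically minimax simultaneously for all gaps with $7\theta_\Delta\le\varepsilon$. In that range, the term $\log K/\varepsilon$ of the earlier bounds is absent from the leading order.

### 3.2 Proof of Theorem 2

Put $G_0=0$, and define $p_0$ and $M_{0,j}$ accordingly. The expected error of a softmax draw from $n$ samples is
$$g_n(\theta)=\mathbb E\sum_j\mathrm{sm}_\theta(G_n)_j\,\Delta_j,\qquad g_n=g_n(\eta).$$

**Lemmas on the softmax error.** After Bernoulli resampling, a larger rate never hurts. The analysis can therefore use a rate tuned to $\Delta$, although the algorithm does not know $\Delta$.

**Lemma 1 (Monotonicity in the rate).** For each $n$, $g_n(\theta)$ is nonincreasing in $\theta$.

Suppose $\Delta_{\min}\ge\Delta$. Set $\theta_0=\min\{\eta,2\Delta\}$ and $\lambda=\theta_0-\theta_0^2/(4\Delta)$. For $j\ne1$, Hoeffding's lemma applied to two independent coordinates gives $\mathbb Ee^{\theta_0(X_{t,1}-X_{t,j})}\le e^{-\theta_0\Delta_j+\theta_0^2/4}$. Hence, for every $j$,
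$$\mathbb E\,e^{\theta_0(X_{t,1}-X_{t,j})}\le e^{-\lambda\Delta_j},\qquad\text{and}\qquad\frac1\lambda=\frac1{\theta_0}+\frac1{4\Delta-\theta_0}\le\frac1\eta+\frac1\Delta.\tag{2}$$

**Lemma 2 (Softmax errors).**

(i) $\sum_{n<N}g_n\le(L+N\Lambda(\theta))/\theta$ for all $N$ and all $\theta\in(0,\eta]$.

(ii) $\sum_{n\ge0}g_n\le(1/\eta+2/\Delta)L$.

(iii) $g_n\le Ke^{-\lambda\Delta n}$.

(iv) $\mathbb E[\sigma\Delta_{J^*}]\le L/\lambda$, where $\sigma\Delta_{J^*}$ means $0$ if $\sigma=\infty$.

For a round $t$ in epoch $r$, write $\hat I_t=J_r$ and $n(t)=n_r$. Since $U$ is independent of the losses, $\mathbb E[\Delta_{\hat I_t}\mid U]=g_{n(t)}$.

**Lemma 3 (Shifted epochs).** Each window lies within the $d$ preceding epochs, and Algorithm 1 is $(2d+3C)\eta$-DP. For every sequence $a_n\in[0,1]$,
$$\mathbb E\sum_{t\ge1}a_{n(t)}\le\kappa\Big(d-1+\sum_{n\ge0}a_n\Big),\qquad\kappa=\frac1{\beta\log\rho}.$$
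If $(\rho,d)=(e,1)$, then $\kappa=e$. If $(\rho,d)=(2,2)$, then $\kappa<2$ and $\frac38t-2\le n(t)<t$.

**A lemma on the margin.** The test must be reliable at a margin much smaller than $\log K$, so a union bound over actions is too weak. It must also fire soon after the best action becomes competitive. Write $\bar M_n=\mathbb EM_{n,1}$.

**Lemma 4 (Margins).**

(i) For $n\ge1$ and $x>0$, $\ \mathbb P[\max_{j\ne1}M_{n,j}\ge x]\le3e^{-x^2/(2n)}$.

(ii) With $\gamma=e^{-\eta}/2$, for every $n\ge0$,
$$\bar M_{n+1}-\bar M_n\ge\gamma\Delta+(1-\gamma)\frac{\bar M_{n+1}}{n+1}.$$

**Proof sketch of Theorem 2.** Privacy and part (a) follow from Lemmas 2 and 3. For (b) and (c), let $\tau$ be the first $n$ with $\bar M_n\ge-b$. By Lemma 4, with high probability the test fires within $O(b)$ rounds after $\tau$ and returns the best action. This gives
$$\mathrm{Reg}_T\le\Delta\tau+2S+O(b),\qquad S=\sum_{n<\tau}(g_n-\Delta)_+.$$
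The factor $2$ lost to coarse epochs multiplies only the excess $S$. Before $\tau$ the best action has negligible softmax weight, so Lemma 2(i) gives
$$(\theta\Delta-\Lambda(\theta))\,\tau+\theta S\le L+O(1).$$
Thus a large excess forces an early $\tau$. At $\theta=\theta_\Delta$, the last inequality in (1) shows that this saving pays for the factor $2$. Appendix E gives the full proof.

## 4 Bounds within a Factor of Two When Privacy Dominates

### 4.1 Lower bound for the privacy-dominated regime

The packing argument of Wu and Wang (2025) charges the learner for one private selection, and gives $(1-o(1))L/\varepsilon$. We use instances with gaps at many scales. On these, the learner must either keep a poor action for a long time or pay for several selections.

**Theorem 3 (Lower bound).** For every $\zeta\in(0,1)$ there is $\Delta_0>0$ with the following property. Let $\varepsilon>0$, let $K$ be sufficiently large in terms of $\zeta$ and $\varepsilon$, and let $T\ge\frac{eL}{(e^\varepsilon-1)\Delta_0}$. Then every $\varepsilon$-DP algorithm has a Bernoulli instance with $\Delta_{\min}=\Delta_0$ on which
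$$\mathrm{Reg}_T\ge(1-\zeta)\,\frac{e\log K}{e^\varepsilon-1}.$$

The proof uses two lemmas.

**Lemma 5.** Run an $\varepsilon$-DP algorithm on independent loss vectors with laws $Q_t$, or with laws $Q_t'$. For every event $E$ about the first $T$ actions,
$$\mathbb P[E]\le\mathbb P'[E]\exp\Big((e^\varepsilon-1)\sum_{t\le T}\mathrm{TV}(Q_t,Q_t')\Big).$$

**Lemma 6.** For $u_1,\dots,u_k\ge0$ and independent uniform signs $\xi_1,\dots,\xi_k$,
$$\mathbb E\Big|\sum_{l=1}^ku_l\,e^{-(u_1+\dots+u_l)}\,\xi_l\Big|\le\frac1e.$$

**Proof sketch of Theorem 3.** Record each round in which the learner reaches a new scale of gaps. Slightly raise the mean of every recorded action in the rounds before it was chosen, which hides it in a larger group of actions. By Lemma 5, the total variation cost of these changes must pay for all the enlargements together. By Lemma 6, the cost in each round is at most a fixed multiple of that round's regret. Appendix H gives the full proof.

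**Corollary 2 (Privacy is not free below the threshold).** Fix $c\in(0,2e)$. For all sufficiently small $\Delta$ and every fixed $\varepsilon\le c\Delta$, we have $R_\varepsilon(K,\Delta)-R_\infty(K,\Delta)=\Omega(\log K)$.

*Proof.* Choose $\zeta$ with $(1-\zeta)e/c>1/2$. For small $\Delta\le\Delta_0$, the coefficient in Theorem 3 strictly exceeds $1/(2\Delta)$. By (1) and Corollary 1, the coefficient of $R_\infty$ is at most $1/(2\Delta)$. ∎

### 4.2 Upper bound for the privacy-dominated regime

Here we switch off the test and spend each round's entire budget on one selection.

**Theorem 4 (Main result 2).** Algorithm 1 with $(\rho,d,\eta,C)=(e,1,\varepsilon/2,0)$ is $\varepsilon$-DP. For all $K$, $T$, $\varepsilon$ and every instance,
$$\mathrm{Reg}_T\le2e\Big(\frac{\log K}{\Delta_{\min}}+\frac{\log K}\varepsilon\Big).$$
No family of $\varepsilon$-DP algorithms satisfies this statement with $2e$ replaced by a constant smaller than $e$.

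*Proof.* Lemma 3 gives privacy and $\mathrm{Reg}_T\le e\sum_ng_n$. Apply Lemma 2(ii) with $\Delta=\Delta_{\min}$.

If a constant $c$ is achievable, Theorem 3 gives $c(1/\Delta_0+1/\varepsilon)\ge(1-\zeta)e/(e^\varepsilon-1)$. Multiply by $\varepsilon$, let $\varepsilon\to0$, and then let $\zeta\to0$. ∎

**Remark 2 (Dependent actions).** The upper bounds use independence between actions only through (2) and Lemma 1. Under arbitrary dependence within a round, the first inequality of (2) holds with $\theta_0=\min\{\eta,\Delta\}$ and $\lambda=\theta_0-\theta_0^2/(2\Delta)$, and then $1/\lambda\le1/\theta_0+1/\Delta$. Lemma 1 is needed only to pass from $\eta$ to a smaller rate.

Hence Theorem 4 holds under arbitrary dependence when $\varepsilon\le2\Delta_{\min}$, and Theorem 2(c) holds when $\varepsilon=7\theta_\Delta$. A learner that knows $\Delta$ can lower its budget to $7\theta_\Delta$, so Corollary 1 also holds in the dependent model.

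## 5 Conclusion

We determined the leading term of the private minimax regret for $\varepsilon\ge7\theta_\Delta$, and showed that it equals the non-private one. For small gaps, the point at which privacy becomes free lies between $(2e-o(1))\Delta$ and $(28+o(1))\Delta$. When $\varepsilon\ll\Delta\ll1$, the coefficient of $\log K/\varepsilon$ lies between $e$ and $2e$. The exact threshold, and the exact coefficient below it, remain open.

## Appendix A. Properties of $\Lambda$ and $\psi$

The function maximized in the definition of $\Lambda$ is strictly concave in $q$ and vanishes at both endpoints. Its maximizer is therefore its critical point $q=\frac1{1-e^{-\theta}}-\frac1\theta\in(0,1)$. Substitution gives the closed form.

With $x=\theta/2$, the partial-fraction expansion of $\coth$ and the product formula for $\sinh$ give
$$\Lambda(\theta)=\sum_{k\ge1}\Big[\frac{2x^2}{x^2+\pi^2k^2}+\log\Big(1+\frac{x^2}{\pi^2k^2}\Big)\Big]=\frac{\theta^2}8+O(\theta^4).$$
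Each summand divided by $x^2$ is decreasing in $x$. Hence $\Lambda(\theta)/\theta^2$ is decreasing, which gives $\Lambda(\theta)\le\theta^2/8$ and $\theta\Lambda'(\theta)\le2\Lambda(\theta)$.

As a maximum of convex functions, $\Lambda$ is convex. It is analytic and not affine, with $\Lambda'(0+)=0$ and $\Lambda(\theta)/\theta\to1$ as $\theta\to\infty$. So $\Lambda'$ is an increasing bijection from $(0,\infty)$ to $(0,1)$, and
$$\psi(\Delta)=\max_{\theta>0}\{\theta\Delta-\Lambda(\theta)\}\ge2\Delta^2.$$
The inequality $\theta_\Delta\Delta\le2\Lambda(\theta_\Delta)$ gives $\psi(\Delta)\le\theta_\Delta\Delta/2$. The expansions of $\theta_\Delta$ and $\psi$ follow from the Taylor series of $\Lambda$.

Finally, the envelope theorem gives
$$\Lambda'(\theta)=q-\tilde q,\qquad\text{where }\tilde q=\frac{qe^{-\theta}}{1-q+qe^{-\theta}}.\tag{3}$$

## Appendix B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The variables $G_{n,j}\sim\mathrm{Binomial}(n,\mu_j)$ are independent. With $w=\mathrm{sm}_\theta(G_n)$, differentiation gives
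$$g_n'(\theta)=-\sum_{i<j}(\mu_j-\mu_i)\,\mathbb E\big[w_iw_j(G_{n,j}-G_{n,i})\big].$$
Fix $i<j$ and condition on the other coordinates. The product $w_iw_j$ is unchanged when $G_{n,i}$ and $G_{n,j}$ are swapped. For $k<l$,
$$\mathbb P[G_{n,i}=k,\,G_{n,j}=l]\ge\mathbb P[G_{n,i}=l,\,G_{n,j}=k],$$
because $\mu_j(1-\mu_i)\ge\mu_i(1-\mu_j)$. Pairing these outcomes shows that each expectation is nonnegative. ∎

*Proof of Lemma 2.* (i) Let $Z_n=\sum_je^{-\theta G_{n,j}}$ and $q_n=\langle\mathrm{sm}_\theta(G_n),X_{n+1}\rangle$. Then
$$\log(Z_{n+1}/Z_n)=\log(1-q_n+q_ne^{-\theta})\le-\theta q_n+\Lambda(\theta).$$
Sum over $n<N$, using $Z_0=K$ and $Z_N\ge e^{-\theta G_{N,1}}$. Taking expectations gives $\theta\sum_{n<N}g_n(\theta)\le L+N\Lambda(\theta)$. Now apply Lemma 1.

(ii) Let $Y_n=\sum_je^{\theta_0(G_{n,1}-G_{n,j})}\ge1$ and $w=\mathrm{sm}_{\theta_0}(G_n)$. Use Jensen's inequality, (2), and the bound $e^{-\lambda x}\le1-(1-e^{-\lambda})x$ on $[0,1]$:
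$$\mathbb E[\log(Y_{n+1}/Y_n)\mid G_n]\le\log\sum_jw_je^{-\lambda\Delta_j}\le-(1-e^{-\lambda})\sum_jw_j\Delta_j.$$
Summing gives $\sum_ng_n(\theta_0)\le L/(1-e^{-\lambda})\le(1+1/\lambda)L$. Conclude with Lemma 1, (2) and $\Delta\le1$.

(iii) We have $p_{n,j}\le\min\{1,e^{\eta(G_{n,1}-G_{n,j})}\}\le e^{\theta_0(G_{n,1}-G_{n,j})}$. Apply (2) and sum over $j\ne1$.

(iv) By (2),
$$W_n=\sum_j\exp\big(\theta_0(G_{n,1}-G_{n,j})+\lambda n\Delta_j\big)$$
is a supermartingale with $W_0=K$ and $W_n\ge1$. So $\log W_n$ is a nonnegative supermartingale. This remains true when the independent test noise is added to the filtration, and then $\sigma$ is a stopping time.

Let $H\ge0$ be the entropy of $p_n$, and let $D=\sum_jp_{n,j}(G_{n,1}-G_{n,j})$. Then $H+\eta D=-\log p_{n,1}\ge0$. Since $\theta_0\le\eta$, also $H+\theta_0D\ge0$. Jensen's inequality with weights $p_n$ gives
$$\log W_n\ge H+\theta_0D+\lambda n\sum_jp_{n,j}\Delta_j\ge\lambda n\sum_jp_{n,j}\Delta_j.$$
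Optional stopping yields $\lambda\,\mathbb E[\sigma\Delta_{J^*}]\le\mathbb E[\mathbf 1_{\sigma<\infty}\log W_\sigma]\le L$. ∎

## Appendix C. Proof of Lemma 3

Extend $x_r=\rho^{r+U}$ to $r<0$, where $\lfloor x_r\rfloor=0$. Then
$$\sum_{i=1}^d\lfloor x_{r-i}\rfloor\ge\lfloor\beta x_r\rfloor-d+1.$$
So the window of epoch $r$ fits in the $d$ preceding epochs. In particular $n(t)<t$, and each round belongs to at most $d$ windows.

For privacy, fix $U$ and the uniform random variables used to generate the Bernoulli samples. Neighboring inputs then give resampled sequences that differ in at most one vector. The draws $J_r$ are conditionally independent and at most $d$ of them are affected, which costs $2d\eta$. Next,
$$M_{t,j}=-G_{t,j}-\frac1\eta\log\sum_{i\ne j}e^{-\eta G_{t,i}}\tag{4}$$
has sensitivity $2$, and so does its maximum over $j$. Releasing $\sigma$ therefore costs $\eta$. Given $\sigma$, releasing $J^*$ costs $2\eta$. The actions are a function of these outputs, so composition gives $(2d+3C)\eta$.

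For the sum, substitute $x=\rho^{r+U}$:
$$\mathbb E\sum_ta_{n(t)}\le\sum_{r\ge0}\mathbb E[x_ra_{n_r}]=\frac1{\log\rho}\int_1^\infty a_{(\lfloor\beta x\rfloor-d+1)_+}\,dx\le\kappa\Big((d-1)a_0+\sum_{n\ge0}a_n\Big).$$

For $(\rho,d)=(e,1)$ we have $\kappa=e$. For $(\rho,d)=(2,2)$ we have $\kappa=4/(3\log2)<2$. In that case a round $t$ of epoch $r$ satisfies $t\le2x_r$, so $n(t)\ge\frac34x_r-2\ge\frac38t-2$. ∎

## Appendix D. Proof of Lemma 4

(i) Let $A_j$ be the event that $G_{n,i}-G_{n,j}\ge x$ for all $i\ne j$. These events are disjoint, and by (4), $M_{n,j}\ge x$ implies $A_j$. Put $\delta=e^{-x^2/(2n)}$. For $j\ne1$, McDiarmid's inequality gives
$$\mathbb P[A_j]\le\mathbb P[G_{n,1}-G_{n,j}\ge x]\le\delta.$$

Suppose $\sum_{j\ne1}\mathbb P[A_j]>3\delta$. Add indices from $\{2,\dots,K\}$ to a set $S_1$ until their total probability first exceeds $\delta$. That total is at most $2\delta$, so the remaining indices $S_2$ also have total probability above $\delta$. Define
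$$F=\min_{j\in S_2}G_{n,j}-\min_{j\in S_1}G_{n,j}.$$
Then $\mathbb P[F\ge x]>\delta$ and $\mathbb P[F\le-x]>\delta$. But one round changes $F$ by at most $2$. McDiarmid's inequality bounds the first probability by $\delta$ if $\mathbb EF\le0$, and the second by $\delta$ otherwise. This is a contradiction.

(ii) For $s\in[0,1]$, let $w^s$ be the distribution on $\{2,\dots,K\}$ proportional to $e^{-\eta(G_{n,j}+sX_{n+1,j})}$. Put
$$f(s)=-\frac1\eta\log\sum_{j\ne1}w^0_je^{-s\eta X_{n+1,j}}.$$
Then $f(0)=0$ and $M_{n+1,1}-M_{n,1}=f(1)-X_{n+1,1}$. Moreover
$$f'(s)=\langle w^s,X_{n+1}\rangle,\qquad v(s):=-f''(s)=\eta\,\mathrm{Var}_{j\sim w^s}(X_{n+1,j}).$$
For $s,s'\in[0,1]$ we have $w^s\ge e^{-\eta}w^{s'}$ coordinatewise. A variance is a minimum of mean squared deviations, so $v(s)\ge e^{-\eta}v(s')$. Integration by parts gives
$$f(1)-f'(1)=\int_0^1s\,v(s)\,ds\ge\frac12\min v\ge\gamma\int_0^1v(s)\,ds=\gamma\big(f'(0)-f'(1)\big).$$
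Hence $f(1)\ge\gamma f'(0)+(1-\gamma)f'(1)$.

Since $w^0$ is independent of $X_{n+1}$, we have $\mathbb Ef'(0)\ge\mu_1+\Delta$. Since $w^1$ is a symmetric function of the i.i.d. vectors $X_1,\dots,X_{n+1}$,
$$\mathbb Ef'(1)=\frac{\mathbb E\langle w^1,G_{n+1}\rangle}{n+1}\ge\frac{\mathbb E\min_{j\ne1}G_{n+1,j}}{n+1}\ge\mu_1+\frac{\bar M_{n+1}}{n+1}.$$
The last step uses (4). Combining these bounds proves (ii). ∎

## Appendix E. Full Proof of Theorem 2

Lemma 3 gives privacy with parameter $7\eta=\varepsilon$.

**Part (a).** The action $J^*$ is played for at most $2\sigma$ rounds. By Lemma 3, Lemma 2(ii), Lemma 2(iv) and (2),
$$\mathrm{Reg}_T\le2\Big(1+\sum_ng_n\Big)+\frac{2L}\lambda\le2+\Big(\frac4\eta+\frac6\Delta\Big)L.$$
Since $2\le3L/\Delta$, part (a) follows.

For (b) and (c), part (a) lets us assume that $K$ is large in terms of $\Delta$ and $\varepsilon$. All implied constants below depend only on these two parameters. Call a quantity *negligible* if it is at most $e^{-\Omega(\log^2L)}$. A negligible quantity times any fixed power of $L$ is $O(1)$.

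**Step 1: the expected margin crosses zero quickly.** Define
$$N=\Big\lceil\frac{2L}{\lambda\Delta}\Big\rceil,\qquad\tau=\min\{n:\bar M_n\ge-b\},\qquad\tau'=\tau+\Big\lceil\frac{10b}{\gamma\Delta}\Big\rceil.$$
We have $\bar M_0=-\log(K-1)/\eta$ and $|\bar M_{n+1}-\bar M_n|\le1$. Hence $\tau\ge\log(K-1)/\eta-b=\Omega(L)$.

Since $\theta_0\le\eta$, equation (4), Jensen's inequality and (2) give
$$-\bar M_n\le\frac1{\theta_0}\mathbb E\log\sum_{j\ne1}e^{\theta_0(G_{n,1}-G_{n,j})}\le\frac{L-\lambda\Delta n}{\theta_0}.$$
Thus $\tau\le\lceil L/(\lambda\Delta)\rceil$. As $b=o(L)$, for large $K$ we have $\tau'\le N$ and $\tau'\le\frac98\tau-2$.

Suppose $n\ge\tau$ and $\bar M_n\ge-b$. Then $\bar M_{n+1}\ge-b-1$, so Lemma 4(ii) gives
$$\bar M_{n+1}-\bar M_n\ge\gamma\Delta-\frac{b+1}\tau\ge\frac{\gamma\Delta}2.$$
By induction, $\bar M_n\ge4b$ for all $n\ge\tau'$.

**Step 2: the test fires on time.** Draw all the noise variables in advance. Let $\mathcal E$ be the event that, for all $0\le n\le N$,
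$$|M_{n,1}-\bar M_n|\le b/2,\qquad\max_{j\ne1}M_{n,j}<b,\qquad|\nu_n|\le b/4.$$
Since $b^2/N=\Omega(\log^2L)$, McDiarmid's inequality, Lemma 4(i) and the Laplace tail show that $\mathbb P[\mathcal E^c]$ is negligible.

On $\mathcal E$, every margin before time $\tau$ is below $b$, so the test does not fire before $\tau$. Also $M_{\tau',1}\ge\frac72b$, so it fires by $\tau'$. When it fires, the largest margin is at least $\frac32b$, and therefore belongs to action $1$.

From the definition of the margin,
$$p_{n,1}\le e^{\eta M_{n,1}},\qquad1-p_{n,1}\le e^{-\eta M_{n,1}}.$$
Let $\mathcal G=\mathcal E\cap\{J^*=1\}$. The following quantities are then negligible:

- $\mathbb P[\mathcal G^c]$;
- $\mathbb Ep_{n,1}$ for $n<\tau$;
- $g_n$ for $\tau'\le n\le N$.

Lemma 2(iii) gives $\sum_{n>N}ng_n=O(1)$. In particular, $\sum_{n\ge\tau'}g_n=O(1)$.

**Step 3: decomposing the regret.** On $\mathcal G$, the best action is played throughout $(\sigma,3\sigma]$, which contains $(\tau',3\tau]$. Therefore, on every outcome,
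$$\sum_{t\ge1}\Delta_{I_t}\le\sum_{t\le\tau}\Delta_{\hat I_t}+(\tau'-\tau)+\sum_{t>3\tau}\Delta_{\hat I_t}+\mathbf 1_{\mathcal G^c}\,(2\tau+2\sigma\Delta_{J^*}).$$
Put $S=\sum_{n<\tau}(g_n-\Delta)_+$. We bound the expectations of the four terms in order.

1. Since $n(t)<t$, Lemma 3 with $a_n=(g_n-\Delta)_+\mathbf 1_{n<\tau}$ bounds the first by $\Delta\tau+2S+2$.
2. The second is $O(b)$.
3. For $t>3\tau$ we have $n(t)\ge\frac98\tau-2\ge\tau'$. Lemma 3 with $a_n=g_n\mathbf 1_{n\ge\tau'}$ bounds the third by $O(1)$.
4. Since $\mathbb E[\Delta_{J^*}\mathbf 1_{\sigma=n}]\le g_n$, the fourth is at most $4N\,\mathbb P[\mathcal G^c]+2\sum_{n>N}ng_n=O(1)$.

Thus
$$\mathrm{Reg}_T\le\Delta\tau+2S+O(b).\tag{5}$$

**Step 4: trading $S$ against $\tau$.** We have $g_n\ge\Delta-\mathbb Ep_{n,1}$, so $(g_n-\Delta)_+\le g_n-\Delta+\mathbb Ep_{n,1}$. By Step 2,
$$S\le\sum_{n<\tau}g_n-\Delta\tau+O(1).$$
For $\theta\in(0,\eta]$, Lemma 2(i) then gives
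$$(\theta\Delta-\Lambda(\theta))\,\tau+\theta S\le L+O(1).$$
Fix $\theta\in(0,\eta]$, depending only on $\Delta$ and $\varepsilon$, with $\theta\Delta>\Lambda(\theta)$. Since $\tau,S\ge0$, inequality (5) yields
$$\mathrm{Reg}_T\le\max\Big\{\frac\Delta{\theta\Delta-\Lambda(\theta)},\ \frac2\theta\Big\}L+O(b).$$

For (b), take $\theta=\min\{\eta,4\Delta\}$. By (1), $\Lambda(\theta)\le\theta\Delta/2$, so the maximum equals $2/\theta=\max\{1/(2\Delta),14/\varepsilon\}$.

For (c), take $\theta=\theta_\Delta\le\eta$. By (1), the maximum equals $\Delta/\psi(\Delta)$. ∎

## Appendix F. Proof of Corollary 1

Since $R_\infty\le R_\varepsilon$, Theorem 2(c) leaves only the lower bound on $R_\infty$. Write $\theta=\theta_\Delta$ and $\psi=\psi(\Delta)$. Take $q$ and $\tilde q$ from (3), so that $q-\tilde q=\Delta$.

Under $\mathbb P_0$, all actions are Bernoulli$(q)$. Under $\mathbb P_j$, action $j$ is instead Bernoulli$(\tilde q)$. The log-likelihood ratio of one round is
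$$-\theta\ell^{(t)}_j-\log(1-q+qe^{-\theta}).$$
It lies in an interval of length $\theta$ and has mean $\psi$ under $\mathbb P_j$. Let $Y_n$ be its sum over $n$ rounds. For any algorithm and $1\le n\le(L-2b)/\psi$,
$$\mathbb P_j[I_{n+1}=j]\le\mathbb P_j[Y_n>L-b]+e^{L-b}\,\mathbb P_0[I_{n+1}=j].$$
The average of the right side over $j$ is at most $e^{-2b^2/(n\theta^2)}+e^{-b}$. Summed over these values of $n$, this is $O(1)$. For $T\ge L/\psi$, the average regret over the $K$ instances is therefore at least $\Delta(L-2b)/\psi-O(1)$. ∎

## Appendix G. Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Change the laws one round at a time. Let $\phi(x)$ be the probability of $E$ when the vector of round $t$ is $x$, averaged over the other rounds. Privacy gives $\sup\phi\le e^\varepsilon\inf\phi$. Hence
$$\int\phi\,dQ_t-\int\phi\,dQ_t'\le\mathrm{TV}(Q_t,Q_t')(\sup\phi-\inf\phi)\le(e^\varepsilon-1)\,\mathrm{TV}(Q_t,Q_t')\int\phi\,dQ_t'.$$
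Multiply the resulting factors and use $1+x\le e^x$. ∎

*Proof of Lemma 6.* Let $f(c)=e^{|c|-1}$ for $|c|\le1$, and $f(c)=|c|$ otherwise. Write $Z$ for the signed sum. We prove by induction on $k$ that $\mathbb E|c+Z|\le f(c)$ for all real $c$. The lemma is the case $c=0$.

For $k=0$ the claim is $|c|\le f(c)$. For $k\ge1$, write $Z=e^{-u}(u\xi_1+Z')$, where $u=u_1$ and $Z'$ is the sum built from $u_2,\dots,u_k$. The induction hypothesis gives
$$\mathbb E|c+Z|\le F(c):=\tfrac12e^{-u}\big[f(ce^u+u)+f(ce^u-u)\big].$$
Both $F$ and $f$ are even and continuous, so it suffices to prove $F\le f$ for $c\ge0$. For $z>0$ we have $f'(z)=\min\{1,e^{z-1}\}\in[1/e,1]$. Put $c_*=ue^{-u}<1$.

- *Case $c\ge1$.* Both arguments of $f$ are at least $1$, so $F(c)=c=f(c)$.

- *Case $0\le c\le c_*$.* We have $F(0)=e^{-u}f(u)\le1/e=f(0)$. On $(0,c_*)$,
$$F'(c)=\tfrac12\big[f'(u+ce^u)-f'(u-ce^u)\big]\le\tfrac12(1-1/e)<1/e\le f'(c).$$

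- *Case $c_*<c<1$.* Put $z=ce^u>u$. By the AM–GM inequality, $F'(c)\ge\sqrt{f'(z+u)f'(z-u)}$. This geometric mean is one of $e^{z-1}$, $e^{(z-u-1)/2}$ and $1$. The first and third are at least $e^{c-1}$. So is the second, because $ce^u-u+1-2c$ is affine in $c$, equals $1-2ue^{-u}>0$ at $c_*$, and equals $e^u-u-1\ge0$ at $1$. Hence $F'\ge f'$ on $(c_*,1)$. Since $F(1)=f(1)$, we get $F\le f$ there. ∎

## Appendix H. Proof of Theorem 3

Write $\bar\varepsilon=e^\varepsilon-1$.

**The instance.** Fix an integer $s\ge3$, to be chosen in terms of $\zeta$. Set $B=s^3$, $A=s^6$ and $h=s^{-4}$. Choose $y\in(0,1/2)$, depending only on $s$, so small that
$$(1+2y)^B-1-2By\le\frac{y\,e^{-s^2}}{eBs}.\tag{6}$$

Create $K$ *slots*, each with a *depth* $a\in\{0,\dots,A\}$. There are $N_a=\lfloor K^{1-a/A}\rfloor$ slots of depth $a\ge1$, and the remaining $N_0$ slots have depth $0$. For large $K$,
$$\tfrac12K^{1-a/A}\le N_a\le K^{1-a/A}\qquad\text{for all }a.$$
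A slot of depth $a$ has Bernoulli losses with mean $\frac12+ye^{-ah}$. A uniformly random bijection $\pi$ assigns slots to actions. The single slot of depth $A$ is optimal, and the minimum gap is $\Delta_0=ye^{-s^2}(e^h-1)$.

The *tier* of depth $a$ is $\lfloor a/B\rfloor\in\{0,\dots,B\}$. Put $c^*=B-s^2$. An action of tier at most $c$, where $c<c^*$, has $ah\le(c+1)/s\le s^2-s$. Its gap is therefore at least
$$y\,e^{-(c+1)/s}(1-e^{-s}).\tag{7}$$
Regret is nondecreasing in the horizon, so we may take $T=\lceil eL/(\bar\varepsilon\Delta_0)\rceil$.

**Signatures.** Set $c_0=0$. For $i=1,2,\dots$, let $t_i$ be the first round whose action has tier greater than $c_{i-1}$. Let $a_i$ and $c_i$ be the depth and tier of that action. Stop at the first $k$ with $c_k\ge c^*$.

If this process does not finish by round $T$, the optimal action is never played. In that case $\sum_{t\le T}\Delta_{I_t}\ge T\Delta_0\ge eL/\bar\varepsilon$.

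Otherwise, call $\omega=(t_i,a_i)_{i\le k}$ the *signature* of the run. Since $k\le B$, there are at most $(T(A+1)+1)^B$ signatures. For fixed $s$ and $\varepsilon$, this number is polynomial in $L$.

**The probability of a signature.** Fix $\omega$, and fix slots $z_1,\dots,z_k$ of depths $a_1,\dots,a_k$. Put $a_i'=a_i-(c_i-c_{i-1})\ge0$. Define a modified environment $\mathbb P'$ in which, for each $i$, slot $z_i$ has the mean of depth $a_i'$ in rounds $t<t_i$. Everything else is unchanged.

For fixed $\pi$, let $v_t$ be the total variation distance between the two laws of the loss vector of round $t$. It depends only on $\omega$ and $t$. Put $V(\omega)=\sum_{t<t_k}v_t$.

Let $E_i$ be the event that $I_{t_l}=\pi(z_l)$ for all $l\le i$. Let $S_i$ consist of $z_i$ and all slots of depth $a_i'$ other than $z_1,\dots,z_k$. The depths $a_l$ are distinct, so $|S_i|\ge N_{a_i'}$.

Under $\mathbb P'$, all slots of $S_i$ have the same loss distribution before round $t_i$. For $z\in S_i$, swapping $\pi(z)$ and $\pi(z_i)$ therefore preserves the law of $(I_1,\dots,I_{t_i})$ given $\pi$. It also preserves the uniform law of $\pi$ and the values $\pi(z_1),\dots,\pi(z_{i-1})$. So the disjoint events $E_{i-1}\cap\{I_{t_i}=\pi(z)\}$, for $z\in S_i$, are equally likely under $\mathbb P'$. This gives
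$$\mathbb P'[E_i]\le\mathbb P'[E_{i-1}]/N_{a_i'}.$$

Apply Lemma 5 to $E_k$ for each fixed $\pi$, average over $\pi$, and sum over the choices of $z_1,\dots,z_k$:
$$\mathbb P[\omega]\le e^{\bar\varepsilon V(\omega)}\prod_{i=1}^k\frac{N_{a_i}}{N_{a_i'}}\le2^BK^{-c_k/A}e^{\bar\varepsilon V(\omega)}\le2^B\exp\Big(\bar\varepsilon V(\omega)-\frac{(1-1/s)L}B\Big).$$
Now take a union bound over signatures. With probability $1-o(1)$ as $K\to\infty$, the run either has no signature or has one with
$$V(\omega)\ge\frac{(1-2/s)L}{B\bar\varepsilon}.\tag{8}$$

**Comparing $V(\omega)$ with the regret.** Put $u_l=(c_l-c_{l-1})/s$, so that $(a_l-a_l')h=u_l/B\le1/s$. Since $a_lh\ge c_l/s$, the mean of slot $z_l$ is raised by
$$\delta_l=ye^{-a_lh}\big(e^{u_l/B}-1\big)\le\frac{y\,e^{1/s}}B\,u_l\,e^{-c_l/s}.$$

Set $t_0=1$, and consider a round $t$ with $t_{i-1}\le t<t_i$. Only the slots $z_i,\dots,z_k$ are modified in this round. Written as a sign $\xi$, a Bernoulli$(\frac12+x)$ variable has density $1+2x\xi$ with respect to a uniform sign. Expanding both product densities and bounding their terms of degree at least two gives
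$$v_t\le\mathbb E\Big|\sum_{l\ge i}\delta_l\xi_l\Big|+(1+2y)^B-1-2By.$$
The expectation is convex and even in each $\delta_l$, hence nondecreasing in $\delta_l\ge0$. Also $c_l/s=c_{i-1}/s+u_i+\dots+u_l$ and $c_{i-1}/s\le s^2$. Lemma 6 and (6) therefore give
$$v_t\le\frac{y\,e^{-c_{i-1}/s}}{eB}\Big(e^{1/s}+\frac1s\Big).$$

On a run with signature $\omega$, the action of round $t$ has tier at most $c_{i-1}<c^*$. By (7),
$$\Delta_{I_t}\ge\alpha_s\,eB\,v_t,\qquad\text{where }\alpha_s=\frac{e^{-1/s}(1-e^{-s})}{e^{1/s}+1/s}.$$
Sum over $t<t_k$ and use (8). Together with the case of no signature, this shows that with probability $1-o(1)$,
$$\sum_{t\le T}\Delta_{I_t}\ge\alpha_s\Big(1-\frac2s\Big)\frac{eL}{\bar\varepsilon}.$$

Since $\alpha_s\to1$, we can choose $s$ with $\alpha_s(1-2/s)>1-\zeta$. For large $K$, the regret averaged over $\pi$ is then at least $(1-\zeta)eL/\bar\varepsilon$. Some fixed $\pi$ attains at least this average, and it gives the required instance. ∎
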